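# Lifetimes beyond the Franz–Parisi barrier in multiscale spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Franz and Parisi proposed to estimate the lifetime of a metastable state from the barrier of their potential. We test this recipe on spherical mixed models in which each degree $p\le e^L$ has weight $a(\log p/L)/p$. The profile $a$ is continuous and positive, and is chosen so that the statics is replica symmetric. For the equilibrium Langevin dynamics we prove a lower bound on the lifetime and a matching upper bound: as $N\to\infty$ and then $L\to\infty$, the lifetime is $\exp\{NL(\Gamma+o(1))\}$ with $\Gamma$ explicit. To obtain $\Gamma$, one computes the top of the barrier without requiring the Parisi function to be monotone. Whenever $\Gamma$ is positive, it strictly exceeds the limiting Franz–Parisi barrier. For nondecreasing profiles the ratio of the two is at most $\pi/2$, and this constant is approached within the one-step class studied by Franz and Parisi. For general profiles the ratio is unbounded.

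## 1 Introduction

Between its dynamic and static transitions, a mean-field glass at equilibrium is confined to one of exponentially many states. Franz and Parisi [1] detect these states through a potential, the free energy cost of a prescribed overlap with an equilibrium configuration. In their conclusions they also use it to estimate how long a state lives: the exponent should be the rise of the potential from its minimum to its maximum. This paper determines how far that estimate can be improved, in a family of models where the true exponent can be found.

Later work in physics regards the rise of the potential as a lower bound. The actual escape routes have been sought with three replicas [2], by counting saddles [3], and with path integrals [4,5]. On the rigorous side, exponential lower bounds on relaxation and exit times are proved in [6,7,8]. El Alaoui, Montanari and Sellke [9] use the potential to show that the equilibrium dynamics of the pure model with large $p$ is trapped for an exponential time. The recent paper [10] gives explicit lower bounds on the relaxation time at low temperature and leaves a matching upper bound open. Exact exponents are known for the spectral gap of the random energy model [11] and for spiked matrix models [12]. We know of no published determination of the lifetime of an equilibrium state in a shattered spherical model.

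We consider mixtures whose degrees are spread over a long logarithmic range $L$, and we find the exponent to leading order in $L$. The main step is a lower bound that passes the Franz–Parisi barrier. To travel a given distance, a continuous path must cross the barriers of all finer scales many times, and we show that at some point it stands on top of all of them at once. Their costs therefore add. A single configuration with a prescribed overlap is under no such obligation, so the potential misses part of the cost.

Several ingredients have precedents.

- The multiscale limit is a spherical version of the landscapes of Fyodorov and Bouchaud [13], without their monotonicity assumption on the profile.
- Dropping the monotonicity of the Parisi function is known to give *algorithmic* thresholds, in the continuous random energy model [14,15] and in mixed $p$-spin models [16,17]. Our lower bound is close in spirit to the branching argument of Huang and Sellke [17], with a continuous path in place of an algorithm.
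- Our escape paths adapt Subag's Hessian descent [18]. They use resolvent steps, as in [19], and a discrete form of the entropy bound of [20].
- Poincaré inequalities that disregard rare sets are used for spin glasses in [21,22].

Section 2 defines the model and collects preliminary estimates. Section 3 introduces the potential and its correction, and states the results. Section 4 compares the two barriers. Section 5 proves the bounds on the dynamics.

## 2 The Model

Let $\mathbb S$ be the unit sphere of $\mathbb R^N$ and $\nu$ its uniform probability measure. Distances are Euclidean, and $B(\sigma,r)$ is the cap of radius $r$ about $\sigma$. With independent standard Gaussian couplings, put
$$H=\sum_{2\le p\le e^L}H_p,\qquad H_p(\sigma)=\sqrt{Nc_p}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}.$$
Then $\mathbb E H(\sigma)H(\sigma')=Nf(\sigma\cdot\sigma')$, and we choose
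$$f(q)=\sum_{2\le p\le e^L}c_pq^p,\qquad c_p=\frac1p\,a\Big(\frac{\log p}{L}\Big).\tag{1}$$
The Gibbs measure is $\mu=Z^{-1}e^H\nu$. The sign of $H$ is immaterial. The temperature is absorbed in $a$, which is proportional to $\beta^2$.

Write $A(u)=\int_0^ua$. Throughout, the profile is **admissible**: $a$ is continuous and positive on $[0,1]$, $a(0)<1$, and $A(u)<u$ for $0<u\le1$. We set $a=0$ on $(1,\infty)$ and define
$$q_u=1-e^{-Lu},\qquad \Sigma(u)=\tfrac12\big(u-A(u)\big),\qquad \Sigma_*(v)=\min_{w\ge v}\Sigma(w).$$
The function $\Sigma$ plays the role of the complexity at overlap $q_u$.

We always let $N\to\infty$ at fixed large $L$. "With high probability" (w.h.p.) and $o(1)$ refer to this limit, in probability. The symbol $o_L(1)$ denotes a deterministic quantity that vanishes as $L\to\infty$. Constants $C$ depend on neither $N$ nor $L$, while constants $C_L$ may depend on $L$. An $\ell$-net is a maximal $\ell$-separated set. It has at most $(1+2r/\ell)^N$ points in any ball of radius $r$.

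Let $b_k(u)=(1-q_u)^kf^{(k)}(q_u)$ for $k=1,2$. These are averages of $pc_p$ against the laws $(1-q)q^{p-1}$ and $(p-1)(1-q)^2q^{p-2}$, with $q=q_u$. Under both laws $\log p/L\to u$ in probability. Also $b_k(u)\le C\min(1,e^{kL(1-u)})$. By dominated convergence,
$$b_1\to a,\qquad b_2\to a,\qquad \sqrt{b_2}\to\sqrt a\qquad\text{in }L^1(0,\infty).\tag{2}$$
Integration of $b_1$, and a Riemann sum, give uniformly in the arguments
$$f(q_u)=L\big(A(u)+o_L(1)\big),\qquad \sum_{e^{Lv}<p\le e^{Lw}}c_p=L\big(A(w)-A(v)+o_L(1)\big).\tag{3}$$
Splitting the sum at $p=1/(1-q)$, we also have, for $P\ge1$ and $0\le q<1$,
$$\sum_{p>P}c_pq^p\le C\Big(1+\log_+\frac1{P(1-q)}\Big).\tag{4}$$

We shall use Abel's inequality, for integrals and for sums: if all partial integrals of $h$ from the left endpoint are nonnegative, and $\omega\ge0$ is nonincreasing, then $\int\omega h\ge0$.

### 2.1 Statics

Let a Gaussian Hamiltonian on the sphere have covariance $N\xi$, where $\xi$ is a polynomial with nonnegative coefficients. The Crisanti–Sommers formula, proved in [23,24], states that
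$$\frac1N\log Z\to\frac12\inf_x\int_0^1\Big[x(r)\xi'(r)+\frac1{\hat x(r)}-\frac1{1-r}\Big]dr,\qquad \hat x(r)=\int_r^1x.\tag{5}$$
Here $x$ ranges over nondecreasing functions with values in $[0,1]$ that equal $1$ near $1$.

For large $L$ all partial sums $\sum_{p=2}^n(1/p-c_p)$ are nonnegative. This follows from $a(0)<1$ when $\log n/L$ is small, and from (3) otherwise. By Abel's inequality, $f(q)\le-q-\log(1-q)$.

Now take $\xi=f$ in (5) and use $1/\hat x-1/(1-r)\ge(1-r-\hat x)/(1-r)^2$. The integral is at least
$$f(1)+\int_0^1(1-x)\Big(\frac r{1-r}-f'(r)\Big)dr\ge f(1),$$
by Abel's inequality again, with equality for $x\equiv1$. The model is therefore replica symmetric:
$$Z=\exp\{N(f(1)/2+o(1))\}.\tag{6}$$

From now on $s$ is a sample from $\mu$. Let $\mathcal T=\{\sigma:\sum_p|H_p(\sigma)-Nc_p|\le N\}$.

**Lemma 1.** *W.h.p. $s\in\mathcal T$. For each fixed $v\ge0$, w.h.p.*
$$\mu\big(B(s,10e^{-Lv/2})\big)\le\exp\{-NL(\Sigma_*(v)-o_L(1))\},\tag{7}$$
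*where $o_L(1)$ does not depend on $v$.*

*Proof.* Tilting by $e^{H(\sigma)}$ shifts the mean of $H_p(\sigma)$ to $Nc_p$. Hence $\mathbb E\int_{\mathcal T^c}e^Hd\nu\le e^{Nf(1)/2-N/C_L}$. Markov's inequality and (6) give the first claim.

If $50e^{-Lv}\ge1$, then $\Sigma_*(v)\le C/L$ and (7) is trivial. Otherwise the overlaps with $s$ in the cap are $q=q_w$ with $w\ge\max(0,v-C/L)$. For $\sigma\in\mathcal T$ we have $\sum_pq^pH_p(\sigma)\le Nf(q)+N$. So, if $\sigma\cdot\sigma'=q$,
$$\mathbb E\big[1_{\mathcal T}(\sigma)e^{H(\sigma)+H(\sigma')}\big]\le e^{Nf(q)+N}\,\mathbb E\,e^{\sum_p[(1-q^p)H_p(\sigma)+H_p(\sigma')]}=e^{N[f(1)+f(q)-f(q^2)/2+1]}.$$
Moreover $f(q)-f(q^2)\le C\log(1+q)\le C$. The density of the overlap under $\nu\otimes\nu$ is at most $\sqrt N(1-q^2)^{(N-3)/2}$, and by (3),
$$\tfrac12f(q_w)+\tfrac12\log(1-q_w^2)=-L\big(\Sigma(w)+o_L(1)\big).$$
Integrate over $q$, then apply Markov's inequality and (6). Since $\Sigma$ is Lipschitz, (7) follows. ∎

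### 2.2 Equilibrium dynamics

Let $X_t$ be the diffusion on $\mathbb S$ with generator $\Delta+\nabla H\cdot\nabla$, started at $X_0=s$. This is the Langevin dynamics of [1], up to a factor of order $N$ in the unit of time. Its transition kernel is $P_t$ and its Dirichlet form is $\mathcal D(\varphi)=\int|\nabla\varphi|^2d\mu$. The lifetime at scale $u$ is
$$\tau_u=\inf\{t:X_t\cdot s\le q_u\}.$$

For a stationary reversible process, the maximal inequality of Kipnis and Varadhan [25] bounds $\mathbb P(\sup_{t'\le t}|\varphi(X_{t'})|\ge1)$ by $C(\int\varphi^2d\mu+t\mathcal D(\varphi))^{1/2}$. Let $E$ be a closed set with $\eta$-neighbourhood $E^\eta$, and take $\varphi=(1-\operatorname{dist}(\cdot,E)/\eta)_+$. This gives
$$\mathbb P(X\text{ meets }E\text{ by time }t\mid H)\le C\big[(1+t/\eta^2)\,\mu(E^\eta)\big]^{1/2}.\tag{8}$$

### 2.3 Regularity of the landscape

For $m\in\mathbb R^N$ with $|m|\le2$, normalize the Euclidean Hessian as $Y(m)=\nabla^2H(m)/(N\sqrt{f''(|m|^2)})$.

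**Lemma 2.** *For large $L$ the following hold w.h.p.*

*(a) The derivatives of $H$ of order at most three have operator norm at most $C_LN$ on $\{|m|\le2\}$.*

*(b) If $I$ is a set of degrees, all at most $P$, then the spherical gradient of $\sum_{p\in I}H_p$ has norm at most $NL\sqrt P$ everywhere on $\mathbb S$.*

*(c) The spectral measure of $Y(m)$ is within $o(1)$ of the semicircle law on $[-2,2]$ in the bounded Lipschitz distance, uniformly in $|m|\le2$.*

*Proof.* A union bound over a $1/(2p)$-net in each argument shows that the coupling tensor of degree $p$ has injective norm at most $Cp\sqrt N$ w.h.p. This gives (a). It also shows that the gradient in (b) is $CNe^{4L}$-Lipschitz.

At a fixed point, that gradient has $N-1$ independent Gaussian components of variance $N\sum_Ipc_p\le CNP$. Its norm exceeds $NL\sqrt P/2$ with probability at most $e^{-NL^2/C}$. An $e^{-4L}$-net has at most $e^{CNL}$ points, which proves (b).

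For fixed $m$, the compression of $Y(m)$ to a hyperplane orthogonal to $m$ is a GOE matrix with off-diagonal variance $1/N$. Its spectral measure deviates from the semicircle law by a fixed amount with probability at most $e^{-cN^2}$ [26]. By interlacing the same holds for $Y(m)$. By (a), $Y$ is $C_L$-Lipschitz in operator norm, so a net with $e^{O(N)}$ points gives (c). ∎

## 3 The Method

The potential of [1] at equal temperatures, in units of the temperature, is
$$V_L(q)=-\lim_{\eta\to0}\lim_{N\to\infty}\frac1N\log\mu\{\sigma:|\sigma\cdot s-q|\le\eta\}.$$
Its barrier is the largest rise met as the overlap decreases:
$$B_L=\sup_{0\le q\le q'<1}\big[V_L(q)-V_L(q')\big].$$
The recipe of [1] predicts a lifetime $e^{NB_L}$.

The potential is computed by planting, as in [9, Section 3]. If the law of $(H,s)$ is weighted by $Z/\mathbb EZ$, then $s$ is uniform, and $H(\sigma)-Nf(s\cdot\sigma)$ has the original law of $H$ and is independent of $s$. On the slice $\sigma\cdot s=q$, this field is a spherical model with $\xi(r)=f(q^2+(1-q^2)r)$. Restricted free energies concentrate with exponentially small failure probability, so (6) transfers their limits to the unweighted law. After a linear change of variable, (5) gives
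$$V_L(q)=\frac{f(1)}2-f(q)-\frac12\log(1-q^2)-\frac12\inf_x\int_{q^2}^1\Big[xf'+\frac1{\hat x}-\frac1{1-r}\Big]dr.\tag{9}$$
If $x$ jumps from $0$ to $1$ in one step, this is the replica symmetric expression in [1]. We keep the full infimum, so the discrepancies below do not come from neglecting replica symmetry breaking.

For $v\ge0$ define
$$G(v)=\frac12\sup_x\int_v^\infty(1-x)\Big(a-\frac1x\Big)du,\tag{10}$$
where $x:[v,\infty)\to(0,1]$ is **nondecreasing**. We shall see that $V=\Sigma+G$ is the limit of the potential.

If monotonicity is dropped, the supremum is attained at $x=\min(1,a^{-1/2})$, and $G$ is replaced by
$$M(v)=\frac12\int_v^\infty(\sqrt a-1)_+^2\,du.$$
Put $W=\Sigma+M$. The two barriers to be compared are
$$B=\max_{0\le v\le w}\big[V(v)-V(w)\big],\qquad \Gamma(u)=\max_{u\le v\le w}\big[W(v)-V(w)\big],\qquad\Gamma=\Gamma(0).$$

**Theorem 1.** *Let $a$ be admissible, $0<u<1$ and $\varepsilon>0$. For every sufficiently large $L$, the following hold as $N\to\infty$.*

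*(i) W.h.p.*
$$\Big|\frac{\log(1+\tau_u)}{NL}-\Gamma(u)\Big|\le\varepsilon.$$

*(ii) The total variation distance between $P_t(s,\cdot)$ and $\mu$ tends to $0$ in probability at $t=e^{NL(\Gamma+\varepsilon)}$. If $\varepsilon<\Gamma$, it tends to $1$ in probability at $t=e^{NL(\Gamma-\varepsilon)}$.*

The models of [1] are those with $f'(0)=0$ and $f'''/(f'')^{3/2}$ decreasing on $[0,1]$. We call this the *one-step class*.

**Theorem 2.** *For admissible $a$, $V_L(q_v)/L\to V(v)$ uniformly in $v\ge0$ as $L\to\infty$, and so $B_L/L\to B$. Moreover:*

*(i) If $\max a\le1$, then $B=\Gamma=0$. If $\max a>1$, then $0<B<\Gamma$.*

*(ii) Over nondecreasing admissible profiles with $\max a>1$, the supremum of $\Gamma/B$ is $\pi/2$. It is approached by profiles for which $f$ is in the one-step class for all large $L$.*

*(iii) There are admissible profiles with $B>0$ arbitrarily small and $\Gamma$ bounded away from zero.*

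The function $\Gamma(u)$ is continuous. Choosing $a$ first, then $u$ small, and then $L$ large, we obtain a statement about fixed models.

**Corollary.** *For every $\lambda<\pi/2$ there are a replica symmetric polynomial mixture in the one-step class, with $B_L>0$, and a number $q>0$, such that w.h.p. $X_t\cdot s>q$ for all $t\le e^{\lambda NB_L}$. If the mixture is not required to be in the one-step class, this holds for every finite $\lambda$.*

## 4 The potential and its barrier

This section proves Theorem 2.

### 4.1 The limit of the potential

In (10) we may require $x=1$ on $(1,\infty)$ and $x\ge\min(1,(\max a)^{-1/2})$, because raising $x$ to these values increases the integrand. It follows that $G$ is Lipschitz and, by Helly's theorem, that the supremum is attained. Note that
$$\inf_x\int_v^\infty\Big(xa+\frac1x-1\Big)du=A(1)-A(v)-2G(v).\tag{11}$$

Take $q=q_v$ in (9). Then $q^2=q_{v'}$ with $|v-v'|\le(\log2)/L$. Substitute $r=q_u$. Since $\hat x(r)\ge(1-r)x(r)$, the integral in (9) is at most
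$$L\int_{v'}^\infty\Big(xb_1+\frac1x-1\Big)du.$$

In the other direction, $\tilde x=\hat x/(1-r)$ is nondecreasing with values in $(0,1]$. Integration by parts gives $\int_{q^2}^1xf'\ge\int_{q^2}^1\hat xf''$. So the integral in (9) is at least
$$L\int_{v'}^\infty\Big(\tilde xb_2+\frac1{\tilde x}-1\Big)du.$$

By (2), the infimum in (9), divided by $L$, converges to (11) uniformly in $v$. Together with (3), this gives $V_L(q_v)/L\to\Sigma(v)+G(v)$ uniformly.

Next, $(1-x)(a-1/x)\le(1-x)(a-1)$. The function $1-x$ is a mixture of indicators of intervals $[v,w]$, with total weight at most one, and $\frac12\int_v^w(a-1)=\Sigma(v)-\Sigma(w)$. Hence
$$0\le G(v)\le\Sigma(v)-\Sigma_*(v).\tag{12}$$
In particular $G(w)=0$ when $w$ minimizes $\Sigma$ on $[v,\infty)$. Thus $\min_{w\ge v}V(w)=\Sigma_*(v)$, and
$$B=\max_{v\ge0}\big[\Sigma-\Sigma_*+G\big](v),\qquad\Gamma(u)=\max_{v\ge u}\big[\Sigma-\Sigma_*+M\big](v).\tag{13}$$
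Both brackets vanish if $a\le1$ on $(v,\infty)$.

### 4.2 General profiles

If $\max a\le1$, then (13) gives $B=\Gamma=0$. If $\max a>1$, then $\Sigma$ decreases somewhere, so $0<B\le\Gamma$.

Suppose that $B=\Gamma>0$, and let $v$ attain $B$ in (13). Then $v$ also attains $\Gamma$, and $G(v)=M(v)$. The supremum in (10) is attained and its pointwise maximizer is unique, so $\min(1,a^{-1/2})$ is nondecreasing on $[v,1]$. Since $a>1$ somewhere on this interval, $a(v)>1$, and therefore $v>0$. Moving $v$ slightly to the left strictly increases $\Sigma-\Sigma_*+M$. This contradiction proves (i).

For (iii), fix a positive continuous function $h$ of period one with $h(0)<1$, $\max h>1$, and $\int_0^yh<y$ for $0<y\le1$. For every integer $k\ge1$, the profile $a(u)=h(ku)$ is admissible, and
$$\Gamma\ge M(0)=\frac12\int_0^1(\sqrt h-1)_+^2>0.$$
On the other hand, (12) and (13) give $B\le\max_{v\le w}\int_v^w(a-1)$. Full periods contribute negatively to this integral, and what remains contributes at most $1/k$. Hence $B\le1/k$, which proves (iii).

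### 4.3 Nondecreasing profiles

Let $a$ be nondecreasing on $[0,1]$, with $\max a>1$. The maximum defining $\Gamma$ in (13) is attained where $a$ crosses $1$, and
$$\Gamma=\frac12\int_0^1\big[(a-1)_++(\sqrt a-1)_+^2\big]=\int_0^1(a-\sqrt a)_+.$$

For $v<1$ write $\ell=1-v$ and $S=\int_v^1a$. Let $x$ be nondecreasing with mean $\bar x$ on $[v,1]$. Chebyshev's integral inequality gives $\int_v^1xa\ge\bar xS$, and Jensen's inequality gives $\int_v^11/x\ge\ell/\bar x$. So a constant is optimal on $[v,1]$, and $G(v)=\frac12(\sqrt S-\sqrt\ell)_+^2$. Since $\Sigma$ is concave on $[0,1]$, we also have $\Sigma(v)-\Sigma_*(v)=\frac12(S-\ell)_+$.

Regard $\ell$ as a function of $S$. Its derivative $\ell'=1/a$ is positive and nondecreasing, and
$$B=\max_S\big(S-\sqrt{S\ell(S)}\big),\qquad\Gamma=\int\big(1-\sqrt{\ell'(S)}\big)_+dS.$$

Rescale $S$ and $\ell$ by a common factor so that $B=1$. This leaves $\Gamma/B$ unchanged. The condition $B\le1$ is equivalent to
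$$\ell(S)\ge\ell_*(S):=\frac{(S-1)_+^2}{S},\qquad\text{where}\quad\ell_*'(S)=(1-S^{-2})_+.$$
Let $[0,S_0)$ be the interval on which $\ell'<1$. Concavity of the square root and Abel's inequality give
$$\int_0^{S_0}\big(\sqrt{\ell'}-\sqrt{\ell_*'}\big)\ge\int_0^{S_0}\frac{\ell'-\ell_*'}{2\sqrt{\ell'}}\ge0.$$
Therefore
$$\frac\Gamma B\le\int_0^\infty\big(1-\sqrt{\ell_*'}\big)\,dS=1+\Big[S-\sqrt{S^2-1}+\arccos\frac1S\Big]_1^\infty=\frac\pi2.$$

To approach this value, fix a small $\eta>0$ and take a smooth $\ell$ with
$$\ell(0)=0,\qquad\ell''>0,\qquad\ell_*'<\ell'\le\ell_*'+\eta,\qquad\ell'(\infty)>1.$$
For instance, obtain $\ell'$ by mollifying $\ell_*'$ and adding $\eta(2-e^{-S})/4$. Restrict $\ell$ to $[0,S_1]$, with $S_1$ so large that $\ell(S_1)>S_1$. Then $B\le1$, while $\Gamma\to\pi/2$ as $\eta\to0$ and $S_1\to\infty$.

Rescaling to $\ell(S_1)=1$ defines a smooth profile with $a'>0$ and $A(1)<1$. It is admissible because $A$ is convex.

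It remains to show that such a profile gives a model in the one-step class. With $\psi=\log a$, the second derivative of $p\mapsto\psi(\log p/L)$ is $(\psi''/L-\psi')/(Lp^2)$, which is negative for large $L$. So the sequence $a_p=pc_p$, extended by zero above $e^L$, is log-concave.

Fix $0<q<1$, and let $\kappa\ge0$ be a random integer with $\mathbb P(\kappa=k)\propto(k+1)a_{k+2}q^k$. Then
$$qf'''/f''=\mathbb E\kappa,\qquad q^2f''''/f''=\mathbb E\kappa(\kappa-1).$$
Let $\kappa'$ have law $(k+1)(1-r)^2r^k$, with $r$ chosen so that $\mathbb E\kappa'=\mathbb E\kappa$. For this law $\mathbb E\kappa'(\kappa'-1)=\frac32(\mathbb E\kappa')^2$.

The ratio of the two laws is log-concave, so it exceeds one exactly on a finite interval $[k_1,k_2]$. Hence
$$\sum_k(k-k_1)(k-k_2)\big[\mathbb P(\kappa=k)-\mathbb P(\kappa'=k)\big]<0,$$
that is, $\mathbb E\kappa^2<\mathbb E\kappa'^2$. This says that $f''f''''<\frac32(f''')^2$, so $f'''/(f'')^{3/2}$ is decreasing. Theorem 2 is proved. ∎

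## 5 Dynamics

We now prove Theorem 1.

### 5.1 The lower bound

We may assume $\varepsilon<\Gamma(u)$. By (13), there are $u\le v\le w\le1$, with $v<1$, such that
$$\Gamma(u)=\Sigma(v)-\Sigma(w)+M(v).$$

Divide $[v,1]$ at the points $v_j=v+jh$, $0\le j\le J$, where $h=(1-v)/J$. Put $\alpha_j=A(v_j)-A(v_{j-1})$. Choose $J$ large, and then $e_j$ slightly larger than $\sqrt{\alpha_jh}$, so that
$$M':=\sum_{j=1}^J\frac{(\alpha_j-e_j)_+^2}{2\alpha_j}\ge M(v)-\frac\varepsilon4.$$
This is possible because, for $e_j=\sqrt{\alpha_jh}$, the sum is a Riemann sum for $M(v)$. These choices do not depend on $L$.

Let $H^j$ be the sum of the $H_p$ with $e^{Lv_{j-1}}<p\le e^{Lv_j}$, and $H^0$ the sum over $p\le e^{Lv}$. Put
$$r_j=e^{-Lv_j/2},\qquad\ell_j=r_j/(2L).$$
By Lemma 2(b), $H^j$ changes by at most $N$ over a distance $\ell_j$.

**Lemma 3.** *For large $L$, w.h.p. every continuous path in $\mathbb S$ of diameter at least $\ell_0$ contains a point $\sigma$ at which*
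$$H^j(\sigma)\le NLe_j+N\qquad\text{for all }j=1,\dots,J.$$

*Proof.* We first treat one scale. We claim that w.h.p. no path of diameter at least $\ell_{j-1}$ lies in $\{H^j>NLe_j\}$.

Fix an integer $K$ with $K(e_j^2/\alpha_j-h)>1$, and put $d=\ell_{j-1}/(2K)$. A path as in the claim contains points at distances $d,2d,\dots,Kd$ from its starting point. Move each of them to the nearest point of a fixed $\ell_j$-net. For large $L$ we obtain net points $z_1,\dots,z_K$, with mutual distances in $[d/2,2\ell_{j-1}]$, such that $H^j(z_k)\ge NLe_j-N$.

The number of $K$-tuples of net points with such distances is at most
$$(3/\ell_j)^N(5\ell_{j-1}/\ell_j)^{NK}\le\exp\Big\{\frac{NL}2\big(1+Kh+o_L(1)\big)\Big\}.$$
By (4) with $P=r_{j-1}^{-2}$, the covariance of $H^j$ between two points of a tuple is at most $CN\log L$. So $\sum_kH^j(z_k)$ has variance $NL(K\alpha_j+o_L(1))$. It exceeds $K(NLe_j-N)$ with probability at most
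$$\exp\Big\{-\frac{NL}2\big(Ke_j^2/\alpha_j-o_L(1)\big)\Big\}.$$
The choice of $K$ and a union bound prove the claim.

Now take a path of diameter at least $\ell_0$. It contains a point where $H^1\le NLe_1$. By continuity, some subpath through this point has diameter exactly $\ell_1$, and $H^1\le NLe_1+N$ on the whole subpath. Apply the claim for $j=2$ to this subpath, and continue in the same way. The subpaths are nested, so any point of the last one satisfies all $J$ inequalities. ∎

We use the lemma to build a set of small Gibbs measure that an escaping trajectory must meet. Let $H^*$ be the sum of the $H_p$ with $e^{Lv}<p\le e^{Lw}$. Write its variance as $NL\alpha_*$, so that $\alpha_*=A(w)-A(v)+o_L(1)$. Fix an $e^{-Lw/2}/(2L)$-net $\mathcal N$, and put
$$\mathcal C=\{z\in\mathcal N:H^*(z)\ge NL\alpha_*-2N\}.$$
By Lemmas 1 and 2(b), w.h.p. the net point nearest to $s$ belongs to $\mathcal C$. For $b=3,4$ define
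$$E_b=\Big\{\sigma:\ \frac{r_0}b\le|\sigma-z|\le br_0\text{ for some }z\in\mathcal C,\quad H^j(\sigma)\le NLe_j+bN\text{ for }1\le j\le J\Big\}.$$
These sets depend on $H$ but not on $s$.

At time $\tau_u$ the trajectory is at distance $\sqrt2e^{-Lu/2}>r_0$ from $s$. It has therefore crossed the shell $r_0/2\le|\sigma-s|\le r_0$. By Lemma 3, w.h.p. it has met $E_3$. For large $L$, the $\ell_J$-neighbourhood of $E_3$ is contained in $E_4$.

To bound $\mu(E_4)$, fix $z\in\mathcal N$ and $\sigma$ with $r_0/4\le|\sigma-z|\le4r_0$. Put $x_j=\min(1,e_j/\alpha_j)$. These numbers form a Parisi function that need not be monotone. On the event that $z\in\mathcal C$ and $\sigma$ satisfies the energy constraints of $E_4$,
$$H(\sigma)\le H^*(z)-NL\alpha_*+H^0(\sigma)+\sum_{j=1}^J\big[x_jH^j(\sigma)+(1-x_j)NLe_j\big]+CN.\tag{14}$$
By (4), the covariance of $H^*(z)$ with the other random terms on the right is at most $CN$. Also
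$$\frac{x_j^2\alpha_j}2+(1-x_j)e_j=\frac{\alpha_j}2-\frac{(\alpha_j-e_j)_+^2}{2\alpha_j}.$$
So the exponential of the right side of (14) has expectation at most
$$\exp\Big\{NL\Big(\frac{A(1)-\alpha_*}2-M'+o_L(1)\Big)\Big\}.$$

The net has at most $e^{NL(w/2+o_L(1))}$ points, and the shell about each has $\nu$-measure at most $e^{-NL(v/2-o_L(1))}$. Sum over $z$, integrate over $\sigma$, and use Markov's inequality and (6). For large $L$, w.h.p.
$$\mu(E_4)\le\exp\big\{-NL\big(\Sigma(v)-\Sigma(w)+M'-o_L(1)\big)\big\}\le e^{-NL(\Gamma(u)-\varepsilon/2)}.$$
Now (8), with $E=E_3$ and $\eta=\ell_J$, gives $\tau_u>e^{NL(\Gamma(u)-\varepsilon)}$ w.h.p. This is the lower bound in (i).

For the lower bound in (ii), take $u>0$ with $\Gamma(u)>\Gamma-\varepsilon/2$, and apply the above with $\varepsilon/2$. At time $e^{NL(\Gamma-\varepsilon)}$ the process is w.h.p. in $\{\sigma:\sigma\cdot s>q_u\}$. Since $\Sigma_*(u)>0$, this cap has vanishing Gibbs measure by (7).

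### 5.2 Escape paths

To show that the lower bound is sharp, we construct random paths from $s$ whose law at each point is dominated by a suitable multiple of $\mu$.

Choose a continuous $\varrho:\mathbb R\to[0,1)$, vanishing outside $[0,1]$, with $\frac12\int_0^1(\sqrt a-\varrho)^2\le M(0)+\varepsilon$. Since $(\sqrt a-\varrho)^2\ge(\sqrt a-1)_+^2$ pointwise,
$$\frac12\int_v^\infty(\sqrt a-\varrho)^2\le M(v)+\varepsilon\qquad\text{for all }v\ge0.\tag{15}$$
For $\theta>0$ set
$$\rho(\theta)=\varrho\Big(-\frac{\log\theta}L\Big),\qquad Q(\theta)=\int_0^\theta(1-\rho^2),\qquad v(\theta)=\Big(-\frac{\log\theta}L\Big)_+,$$
and put $\rho(0)=Q(0)=0$. Then $\theta/C\le Q(\theta)\le\theta$. Define $\theta_*$ by $Q(\theta_*)=1$.

Extend $Y$ to $\mathbb R^N$ by radial projection onto $\{|m|\le2\}$. Fix a smooth compactly supported $\chi$, equal to the identity on $[-2,2]$, such that $1+\rho^2-\rho\chi\ge1/C$ for $0\le\rho\le\max\varrho$. Define the matrix
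$$R_\rho(m)=(1-\rho^2)\big[1+\rho^2-\rho\chi(Y(m))\big]^{-1}.$$
Fourier inversion shows that $\chi$ is Lipschitz for the operator norm. So, on the event of Lemma 2(a), $R_\rho(m)$ is bounded and $C_L$-Lipschitz in $(\rho,m)$.

The orthonormal polynomials $U_k$ of the semicircle law satisfy $\sum_k\rho^kU_k(z)=(1+\rho^2-\rho z)^{-1}$ and $zU_k=U_{k+1}+U_{k-1}$. Write $\operatorname{tr}$ for the trace divided by $N$. Lemma 2 gives, up to $o(1)$ and uniformly in $m$,
$$\operatorname{tr}R_\rho=\operatorname{tr}R_\rho^2=1-\rho^2,\qquad\operatorname{tr}(R_\rho-1)^2=\rho^2,\qquad\operatorname{tr}(YR_\rho^2)=2\rho(1-\rho^2).\tag{16}$$

Let $g_0,\dots,g_{n-1}$ be independent $N(0,I/N)$ vectors, independent of $(H,s)$. The integer $n$ will depend on $L$ but not on $N$. For $0\le\theta\le\theta_*$ put $\delta=\theta/n$, $\theta_k=\theta-k\delta$ and $\rho_k=\rho(\theta_k)$, and define
$$m_0=\sqrt{1-Q(\theta)}\,s,\qquad m_{k+1}=m_k+\sqrt\delta\,R_{\rho_k}(m_k)g_k,\qquad y(\theta)=\frac{m_n}{|m_n|}.$$
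Thus we pull $s$ into the ball and return to the sphere by steps biased along the Hessian. Note that $y(0)=s$, while $y(\theta_*)$ does not depend on $s$.

**Lemma 4.** *For large $L$ there is an $n$ with the following property. For each fixed $\theta\in(0,\theta_*]$ there is an event $\mathcal G_\theta$, of probability tending to one, on which $|m_n|\ge1/2$ and $|y(\theta)-s|\ge\sqrt\theta/C$, and such that, with $v=v(\theta)$,*
$$\mathbb P\big(y(\theta)\in\cdot\,,\ \mathcal G_\theta\mid H\big)\le\exp\big\{NL\big(W(v)-\Sigma_*(v)+2\varepsilon\big)\big\}\,\mu(\cdot).$$

*Proof.* Put $\xi_k=m_{k+1}-m_k$ and $\zeta_k=\xi_k-\sqrt\delta g_k$. Given $H,s,g_0,\dots,g_{k-1}$, both are bounded linear images of $g_k$. By Chebyshev's inequality, the scalar product of $g_k$, $\xi_k$ or $\zeta_k$ with any bounded vector determined by these data is $o(1)$. By Chebyshev's inequality and (16), up to $o(1)$,
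$$|\xi_k|^2=\delta(1-\rho_k^2),\qquad|\zeta_k|^2=\delta\rho_k^2,\qquad\xi_k\cdot Y(m_k)\xi_k=2\delta\rho_k(1-\rho_k^2).$$
Below, $o_n(1)$ denotes errors that vanish as $n\to\infty$ at fixed $L$, uniformly in $\theta$. We choose $n$ so that they are all less than $1/10$, and so that $\theta_*/n\le e^{-L}$.

*Position.* We have $|m_k|^2=1-Q(\theta_k)+o_n(1)+o(1)$. So w.h.p. all $|m_k|\le2$, and $|m_n|\ge1/2$. Up to $o(1)$, the vector $m_n-m_0$ is orthogonal to $s$ and has squared norm in $[\theta/C,\theta]$. Also $|m_0-s|\le Q(\theta)\le\sqrt\theta$. Hence w.h.p.
$$\sqrt\theta/C\le|y(\theta)-s|\le2|m_n-s|\le5\sqrt\theta.\tag{17}$$

*Energy.* For $s\in\mathcal T$, homogeneity of the $H_p$ gives
$$H(m_0)\ge Nf(1-Q(\theta))-N=NL\big(A(v)+o_L(1)\big).$$
Expand each increment of $H$ to second order. The linear terms are $o(N)$. By Lemma 2(a), the cubic remainders add up to at most $C_LNn\delta^{3/2}$, and the final projection changes $H$ by at most $C_LN\big||m_n|-1\big|$. So
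$$\frac{H(y(\theta))-H(m_0)}N=\int_0^\theta\rho(\theta')\sqrt{f''(1-Q(\theta'))}\,dQ(\theta')+o_n(1)+o(1).$$
Substitute $Q(\theta')=e^{-Lu'}$. The integrand becomes $L\,\varrho(u'+O(1/L))\sqrt{b_2(u')}\,du'$. By (2), w.h.p.
$$H(y(\theta))\ge NL\Big(A(v)+\int_v^\infty\varrho\sqrt a-o_L(1)\Big).\tag{18}$$

*Entropy.* For $0\le k<n$ put
$$d_k=\sum_{j<k}\frac{\zeta_j}{\theta_{j+1}},\qquad\tilde g_k=g_k+\sqrt\delta\,d_k.$$
Since $\theta_{n-1}\le e^{-L}$, we have $\rho_{n-1}=0$ and $\zeta_{n-1}=0$. Since $\theta_{j+1}=(n-1-j)\delta$, it follows that
$$m_n=m_0+\sqrt\delta\sum_k\tilde g_k.$$
The estimates at the start of the proof give
$$\sum_k\big(|\tilde g_k|^2-|g_k|^2\big)=\sum_{j\le n-2}\frac{\delta\rho_j^2}{\theta_{j+1}}+o(1)=L\int_v^\infty\varrho^2+o_n(1)+o(1).$$
So w.h.p. this sum is at most $D:=L\int_v^\infty\varrho^2+1$.

For fixed $(H,s)$, the map $g\mapsto\tilde g$ is triangular and preserves Lebesgue measure. Where the sum is at most $D$, the Gaussian density at $g$ is at most $e^{ND/2}$ times the Gaussian density at $\tilde g$. Restricted to this event, the law of $m_n$ is therefore at most $e^{ND/2}$ times the law $N(m_0,\theta I/N)$, whose density is at most $(N/2\pi\theta)^{N/2}$.

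Restrict further to $|m_n|\le2$, a ball of volume at most $(C/N)^{N/2}$. The restricted law of $y(\theta)$, given $(H,s)$, then has a density with respect to $\nu$ of at most
$$\exp\Big\{NL\Big(\frac v2+\frac12\int_v^\infty\varrho^2+o_L(1)\Big)\Big\}.\tag{19}$$

*Average over $s$.* Let $\mathcal G_\theta$ be the intersection of the events above with the event (7) and with $\{Z\le e^{Nf(1)/2+N}\}$. By (17), a point $\sigma$ can be reached only from $s\in B(\sigma,5\sqrt\theta)$. If some such $s$ satisfies (7), then $\mu(B(\sigma,5\sqrt\theta))$ is bounded by the right side of (7). Averaging over $s$ therefore multiplies (19) by that bound.

Passing from $\nu$ to $\mu$ multiplies the density by $Ze^{-H(\sigma)}$, which (18) controls. Up to $o_L(1)$, the total exponent divided by $NL$ is
$$\frac v2+\frac12\int_v^\infty\varrho^2-\Sigma_*(v)+\frac{A(1)}2-A(v)-\int_v^\infty\varrho\sqrt a=\Sigma(v)-\Sigma_*(v)+\frac12\int_v^\infty(\sqrt a-\varrho)^2.$$
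All the errors $o_L(1)$ are uniform in $\theta$, so (15) completes the proof. ∎

### 5.3 The upper bound

Fix $\theta\in(0,\theta_*]$ and put $\Lambda=\exp\{NL(\Gamma(v(\theta))+2\varepsilon)\}$. We work on the event of Lemma 2(a). Take $\eta\le1/10$, independent of $N$, so small that $H$ changes by at most $N$ over a distance $2\eta$.

When all $|g_k|\le2$, the vector $m_n$ depends on the path parameter with a modulus of continuity independent of $N$. This follows by induction on $k$ from the Lipschitz property of $R$. We can therefore choose a grid $0=\theta^{(0)}<\dots<\theta^{(K)}=\theta$, independent of $N$, and intersect the events of Lemma 4 over its points. We obtain an event $\mathcal G$, of probability tending to one, such that the points $y_i=y(\theta^{(i)})$ satisfy
$$|y_i-y_{i+1}|\le\eta\ \text{ on }\mathcal G,\qquad\mathbb P(y_i\in\cdot\,,\mathcal G\mid H)\le\Lambda\mu(\cdot).$$

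Let $\varphi$ be a function on $\mathbb S$ with values in a Hilbert space and with finite Dirichlet form. It may depend on $H$. Let $\bar\varphi(\sigma)$ be its $\nu$-average over $B(\sigma,\eta)$. We claim that, for large $N$,
$$\mathbb E\big[1_{\mathcal G}\,\|\varphi(s)-\bar\varphi(y(\theta))\|^2\mid H\big]\le C^N\Lambda\,\mathcal D(\varphi).\tag{20}$$

To prove this, let $F(\sigma)$ be the $\nu$-average of $\|\nabla\varphi\|^2$ over $B(\sigma,2\eta)$. The choice of $\eta$ gives $\int F\,d\mu\le e^N\mathcal D(\varphi)$. If $|\sigma-\sigma'|\le\eta$, the two caps of radius $\eta$ lie in $B(\sigma,2\eta)$, and each fills at least a fraction $C^{-N}$ of it. The Poincaré inequality on this convex cap holds with a constant independent of $N$. It gives
$$\|\bar\varphi(\sigma)-\bar\varphi(\sigma')\|^2\le C^NF(\sigma).$$
Next, integrate $\nabla\varphi$ along the geodesic from $\sigma$ to a uniform point of $B(\sigma,\eta)$. If $\sigma$ has law $\nu$, so does the point at any fixed fraction of this geodesic. Hence $\int\|\varphi-\bar\varphi\|^2d\mu\le e^N\mathcal D(\varphi)$. Summing along the $K$ steps proves (20).

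**The lifetime.** Let $r=\sqrt2e^{-Lu/2}$, so that $\tau_u$ is the first time at which $|X_t-s|=r$. Take $\eta\le r$, and take $\theta=Cr^2$ with $C$ so large that $|y(\theta)-s|\ge4r$ on $\mathcal G$. Then $v(\theta)=u-O(1/L)$.

For $z$ in an $r$-net, let $\varphi_z(\sigma)$ be the probability that the diffusion started at $\sigma$ stays in the open cap $B(z,2r)$ until time $t$. This function vanishes outside the cap. The spectral theorem for the killed semigroup gives $\mathcal D(\varphi_z)\le\mu(B(z,2r))/t$. Each point lies in at most $5^N$ of these caps, so the vector $\varphi=(\varphi_z)_z$ has $\mathcal D(\varphi)\le5^N/t$.

Let $z$ be the net point nearest to $s$. Then $\mathbb P(\tau_u>t\mid H,s)\le\varphi_z(s)$, while $\bar\varphi_z(y(\theta))=0$ on $\mathcal G$. By (20),
$$\mathbb P(\tau_u>t)\le o(1)+(C^N\Lambda/t)^{1/2}.$$
For large $L$ this tends to zero at $t=e^{NL(\Gamma(u)+3\varepsilon)}$. As $\varepsilon$ is arbitrary, (i) is proved.

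**Equilibration.** Let $p_t(\sigma,\sigma')$ be the density of $P_t$ with respect to $\mu$. Put
$$\varphi_t(\sigma)=\sqrt{p_t(\sigma,\cdot)}\in L^2(\mu),\qquad I(t)=\iint p_t\log p_t\,d\mu\,d\mu\ge0.$$
Then $-I'(t)=4\mathcal D(\varphi_t)$.

If $\mathrm{Ric}-\operatorname{Hess}H\ge-\kappa$, the log-Harnack inequality [27] bounds the relative entropy of $P_1(\sigma,\cdot)$ with respect to $P_1(\sigma',\cdot)$ by $\kappa d^2/(2(1-e^{-2\kappa}))$, where $d$ is the geodesic distance. By Lemma 2(a) we may take $\kappa=C_LN$. Convexity of relative entropy then gives $I(1)\le C_LN$.

Let $t=e^{NL(\Gamma+3\varepsilon)}$. There is a time $t'\in[1,t]$, depending only on $H$, with $\mathcal D(\varphi_{t'})\le C_LN/(t-1)$. Apply (20) with $\theta=\theta_*$ to two independent samples $s,s'$ from $\mu$, using the same vectors $g_k$ for both. The two paths end at the same point. So, for large $L$,
$$\|\varphi_{t'}(s)-\varphi_{t'}(s')\|\to0\quad\text{in probability}.$$
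This norm bounds the total variation distance between $P_{t'}(s,\cdot)$ and $P_{t'}(s',\cdot)$. Averaging over $s'$ shows that the distance between $P_{t'}(s,\cdot)$ and $\mu$ tends to zero. That distance does not increase with time, so (ii) follows. Theorem 1 is proved. ∎

## 6 Conclusions

For the admissible multiscale mixtures (1), and to leading order in $L$, the Franz–Parisi potential decides correctly whether there is a barrier, and it gives the correct level for the bottom of the well. It places the top of the barrier too low. The true top is given by the same variational problem with the monotonicity of the Parisi function removed. Over nondecreasing profiles this can multiply the exponent by any factor short of $\pi/2$ and by no more than $\pi/2$. Over general profiles the factor is unbounded, because many small barriers at different scales add up.

For nondecreasing profiles the result is $\Gamma=\int(a-\sqrt a)_+$. Each scale contributes the excess of its equilibrium energy $a$ over the energy $\sqrt a$ that a long path can sustain at that scale.

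The proofs allow errors of order $o(L)$ in the exponent per spin. They do not determine the lifetime in the pure $p$-spin model or in the $3+4$ model of [1], and we do not claim that $\pi/2$ bounds the ratio throughout the one-step class. The cases of two different temperatures, and of temperatures below the static transition, are not treated here.
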